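# The Approximability of the Makespan for Unit-Ball Robots with Revolving Areas in $\mathbb{R}^d$, $d\geqslant 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ unit-ball robots of bounded speed moving among polyhedral obstacles in $\mathbb{R}^d$, for any fixed $d\geqslant 3$. We assume that the start and target positions are distinct and have *revolving areas*. Solomon and Halperin showed that the robots can then be moved one at a time, and this leads to a polynomial-time $O(m)$-approximation of the minimum makespan. We prove that this ratio is essentially the best possible. It is NP-hard to approximate the makespan within $m^{1-\varepsilon}$, for any $\varepsilon>0$. Under the Gap Exponential Time Hypothesis no ratio $o(m)$ is attainable, even in time that is polynomial in the input length times an arbitrary function of $m$. Both bounds hold for labeled and for unlabeled robots, in workspaces that consist of two halls and one straight tunnel. The paths in these workspaces have inverse-polynomial clearance. For every sufficiently small constant $\delta>0$ we also show, using many tunnels, that it is NP-hard to come within a factor $\delta^{-c}$ of the best plan of clearance $\delta$, where $c>0$ is an absolute constant.

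## 1 Introduction

In multi-robot motion planning, several robots have to be brought from start positions to target positions without colliding with obstacles or with one another. In the *labeled* variant every robot has its own target. In the *unlabeled* variant it suffices that all the targets end up occupied. When the speed of the robots is bounded, a basic measure of quality is the *makespan*, namely the duration of the entire motion.

The problem is intractable in general, but it becomes easy to solve when there is some free room around the start and target positions. The robots can then travel one after the other. Since the usual reason for deploying many robots is to have them work concurrently, we ask whether an efficient algorithm can also find a concurrent solution when one exists.

### 1.1 Previous Work

Hopcroft et al. [12] proved that deciding whether a solution exists is PSPACE-hard for rectangles. The same is now known for unit discs in a polygon with holes [1], and for discs that move on a graph embedded in the plane [20]. Polynomial-time algorithms were obtained under separation assumptions on the start and target positions [2,9,18].

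The closest work to ours is that of Solomon and Halperin [17], who introduced revolving areas for unit balls in $\mathbb{R}^d$. Their algorithm moves one robot at a time, while the waiting robots give way inside their revolving areas. For discs in the plane, Agarwal et al. [4] refined it into a constant-factor approximation of the *total length* of the paths. They also showed that minimizing the total length over plans of this kind is APX-hard.

Minimizing the makespan is NP-hard on grids [8], and even for two squares among obstacles [3]. For labeled robots on graphs it is NP-hard to approximate it within any factor below $4/3$ [15]. On the positive side, Demaine et al. [8] gave a constant-factor approximation for well-separated discs in the absence of obstacles. For unlabeled robots on a graph, the optimal makespan can be computed exactly by network flow [19]. In packet routing, any set of simple paths can be scheduled in time proportional to its congestion plus its dilation [14].

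### 1.2 Contribution

We determine how well the makespan can be approximated for $m$ unit balls with revolving areas, in any fixed dimension $d\geqslant 3$. The following results hold for both the labeled and the unlabeled variant.

- It is NP-hard to approximate the makespan within $m^{1-\varepsilon}$, for any $\varepsilon>0$. Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has ratio $o(m)$ (Theorem 2).
- For every sufficiently small constant $\delta>0$, it is NP-hard to come within a factor $\delta^{-c}$ of the best plan of clearance $\delta$ (Theorem 3).
- In bounded workspaces with distinct start and target positions, the ratio $O(m)$ is attained in polynomial time by moving the robots one at a time (Theorem 4). This is the method of [17], to which we add a bound on the duration and a procedure for finding short initial paths.

Thus, under Gap-ETH, sequential motion has the best worst-case ratio of any polynomial-time algorithm, up to a constant factor.

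The lower bounds come from a geometric construction. For any graph $G$ we build a straight tunnel whose throughput, for unit balls, is proportional to the independence number of $G$ (Theorem 1). The alternating excursions that the robots make in the tunnel are reminiscent of the mountain-climbing problem [11] and of the one-dimensional weak Fréchet distance [6]. We use no results on these problems.

**Remark** Our instances are all solvable, and a solution is easy to find. Their revolving areas are pairwise disjoint, are centered at the start and target positions, and can be given any constant radius. The difficulty lies only in deciding how many robots can make progress at the same time. The construction uses the third dimension in an essential way, and it says nothing about discs that move freely among polygons.

## 2 Geometric Framework

### 2.1 Preliminaries and Assumptions

The dimension $d\geqslant 3$ is fixed. The workspace $\mathcal W\subset\mathbb R^d$ is a finite union of compact convex polytopes with rational vertices. For fixed $d$, its boundary can be computed in polynomial time. Let $\mathcal D_u$ be the open unit ball centered at $u$, and let $\mathcal F:=\{u:\mathcal D_u\subseteq\mathcal W\}$ be the free space.

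We are given $2m$ distinct points $s_1,\dots,s_m,t_1,\dots,t_m$. As in [17], each of these points $u$ has a *revolving area*. This is an open ball $\mathcal A_u\subseteq \mathcal W$ of radius 2 that contains $\mathcal D_u$ and is disjoint from $\mathcal D_v$ for every other start or target position $v$. We denote its center by $c_u$, and we regard the centers as part of the input.

A *plan* of makespan $T$ consists of 1-Lipschitz paths $\pi_1,\dots,\pi_m:[0,T]\to\mathcal F$ such that $\pi_i(0)=s_i$ and $\|\pi_i(t)-\pi_j(t)\|\geqslant 2$ for all $t$ and all $i\ne j$. In the labeled variant we require $\pi_i(T)=t_i$. In the unlabeled variant the targets may be permuted. The infimum of the makespans is denoted by $\mathrm{OPT}$. A plan has *clearance* $\delta$ if it remains free of collisions when the radius of the robots is increased to $1+\delta$.

An algorithm has *ratio* $R$ if, on every solvable instance, it returns a number between $\mathrm{OPT}$ and $R\cdot\mathrm{OPT}$. Our lower bounds do not require it to return a plan.

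We write a point of $\mathbb R^d$ as $(p,z)$, where $p=(x,y)\in\mathbb R^2$ and $z\in\mathbb R^{d-2}$, and we call $p$ its *shadow*. The coordinates of a robot are those of its center. "Left" and "right" refer to the $x$-coordinate.

### 2.2 Overview

A ball that barely fits between a floor and a ceiling can be guided by very shallow grooves (Section 2.3). We can therefore place many separate *lanes* in a tunnel that is too narrow for one robot to overtake another (Section 2.4).

In the middle of each lane there is a *room*, which takes a long time to traverse. To leave its room, a robot must pass a sequence of *tests*. A test requires it to reach a door far to the right or far to the left, and the distances grow from test to test. If one robot must go right while a robot to its right must go left, then both are stuck forever. Robots that have both doors can join either party. Hence a single test can forbid one pair of rooms from being occupied together, without affecting any other pair (Section 2.5).

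### 2.3 Grooves

For $0<a<1$ define the convex polytope
$$Q:=\{(p,z):\ \|p\|_\infty\leqslant 2,\quad \|z\|_\infty+a\|p\|_\infty\leqslant 1+a^2\}.$$
For a finite union of segments $\Gamma\subset\mathbb R^2$, let $\mathcal T(\Gamma)$ be the Minkowski sum of $\Gamma\times\{0\}$ and $Q$. It is a union of convex polytopes, one for each segment.

**Lemma 1.** *(i) For every $q\in\Gamma$, the ball of radius $1+a^2/3$ centered at $(q,0)$ is contained in $\mathcal T(\Gamma)$.*

*(ii) Suppose that $\mathcal W$ and $\mathcal T(\Gamma)$ contain the same points with shadow $p$. If $(p,z)\in\mathcal F$, then $\|z\|_\infty\leqslant a^2$, and $\|p-q\|_\infty\leqslant a$ for some $q\in\Gamma$.*

*Proof.* (i) By the Cauchy–Schwarz inequality, $\|z\|_\infty+a\|p\|_\infty\leqslant\sqrt{1+a^2}\,\|(p,z)\|$. Hence $Q$ contains the ball of radius $\sqrt{1+a^2}\geqslant 1+a^2/3$ about the origin.

(ii) Since $\mathcal W$ is closed, it contains the closed unit ball about $(p,z)$. This ball contains a point $(p,z')$ with $\|z'\|_\infty=\|z\|_\infty+1$. That point lies in $\mathcal T(\Gamma)$, so for some $q\in\Gamma$ we have
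$$\|z\|_\infty+1+a\|p-q\|_\infty\leqslant 1+a^2 .$$
Both claims follow. ∎

### 2.4 The Tunnel

A tunnel is specified by positive integers $N,w,b$ and a list of tests $(R_1,L_1),\dots,(R_E,L_E)$. Each test is a pair of disjoint subsets of $\{1,\dots,N\}$. The tunnel has $N$ lanes, and each room consists of $w$ segments of length $b$. We set
$$B:=3N+b,\quad \Lambda:=(E+1)B+3,\quad K:=2E+w+1,\quad \sigma:=\frac1{dN(K+1)},\quad a:=\frac\sigma4 .$$

For each lane $i$ we define sets of $x$-coordinates $X_{i,0},\dots,X_{i,K+1}$ as follows.

- $X_{i,0}:=\{-\Lambda-2\}$ and $X_{i,K+1}:=\{\Lambda+2\}$.
- For $0\leqslant g\leqslant w$, the set $X_{i,E+1+g}$ is $\{3i\}$ if $g$ is even and $\{3i+b\}$ if $g$ is odd.
- For $1\leqslant k\leqslant E$,
$$X_{i,E+1-k}=X_{i,E+w+1+k}:=\begin{cases}\{3i+kB\}&\text{if } i\in R_k,\\ \{3i-kB\}&\text{if } i\in L_k,\\ \{3i-kB,\ 3i+kB\}&\text{otherwise.}\end{cases}$$

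Let $y_{i,g}:=\big((i-1)(K+1)+g\big)\sigma$. Lane $i$ is the union of the following segments (see Figure 1).

- For $0\leqslant g\leqslant K$, *rung* $g$ is the segment on the line $y=y_{i,g}$ whose $x$-range is the convex hull of $X_{i,g}\cup X_{i,g+1}$.
- For $1\leqslant g\leqslant K$ and each $x\in X_{i,g}$, there is a *door* $\{x\}\times[y_{i,g-1},y_{i,g}]$.

Every door satisfies $|x|\leqslant\Lambda-3$.

```
   +-----------------------------------+------> exit
   |                                   |    test 2: both doors
   +--------------------------+--------+
                              |             test 1: right door only
                     +--------+
                     |
                     +-+
                       |                    room
                     +-+
                     |
                     +--------+
                              |             test 1: right door only
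   +--------------------------+--------+
   |                                   |    test 2: both doors
---+-----------------------------------+
entrance
```

**Fig. 1:** One lane, for $E=w=2$. The $y$-axis is greatly stretched. All the lanes together have width less than $1/3$.

Let $\Gamma$ be the union of the lanes, and let $U:=(-\Lambda,\Lambda)\times(-5,5)$. We say that $\mathcal W$ *contains the tunnel* if $\mathcal W$ and $\mathcal T(\Gamma)$ contain the same points with shadow in $U$, and no start or target position has its shadow in $U$. A robot is *in the tunnel* if its shadow is in $U$.

*Gate* $g$ of lane $i$, for $1\leqslant g\leqslant K$, is the line $y=y_{i,g}-\sigma/2$. A robot is *in room $i$* if it is in the tunnel and its shadow lies on or between gates $E+1$ and $E+w+1$ of lane $i$.

### 2.5 Motion in the Tunnel

In this section we assume that $\mathcal W$ contains the tunnel. By Lemma 1(ii), the shadow of a robot in the tunnel is within $\ell_\infty$-distance $\sigma/4$ of $\Gamma$. This has the following consequences for robots in the tunnel.

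- **(P1)** A robot cannot change lanes, since distinct lanes are at distance at least $\sigma$.
- **(P2)** The $x$-coordinate of a robot on gate $g$ of lane $i$ is within $a$ of $X_{i,g}$. The $x$-coordinate of a robot between gates $g$ and $g'$ is within $a$ of the convex hull of $X_{i,g}\cup\dots\cup X_{i,g'}$.
- **(P3)** The $x$-coordinates of any two robots differ by more than $3/2$. Indeed, their $y$-coordinates differ by at most $1/d\leqslant 1/3$, and their $z$-parts are at distance at most $2a^2\sqrt d\leqslant 1/8$. In particular, two robots keep their left-to-right order as long as both are in the tunnel.

A robot *crosses* the tunnel if it moves from $x=-\Lambda$ to $x=\Lambda$ and is in the tunnel at all times in between. We first show that every crossing includes a long stay in a room.

**Lemma 2.** *A robot that crosses the tunnel in lane $i$ is in room $i$ throughout some time interval of length at least $wb-1$.*

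*Proof.* Near $x=-\Lambda$ the lane consists only of rung $0$, and near $x=\Lambda$ it consists only of rung $K$. Hence the robot meets all the gates of the lane. Let $t''$ be the first time it is on gate $E+w+1$, and let $t'$ be the last time before $t''$ at which it is on gate $E+1$.

During $[t',t'']$ the robot is in the room, and its first visits to the $w+1$ gates of the room occur in order. By (P2), its $x$-coordinate changes by at least $b-2a$ between two consecutive such visits. Therefore $t''-t'\geqslant w(b-2a)\geqslant wb-1$. ∎

The next lemma is the key property of the construction.

**Lemma 3.** *Let $i\in R_k$ and $j\in L_k$. In no plan is a robot in room $i$ ever to the left of a robot in room $j$.*

*Proof.* Suppose that this happens at time $t_0$. Denote the $x$-coordinates of the two robots by $x_i(t)$ and $x_j(t)$. In each of the two lanes, call gates $E+1-k$ and $E+w+1+k$ the *outer gates*. At time $t_0$ each robot is between its outer gates. It eventually leaves the tunnel, and by (P2) it must reach one of its outer gates before doing so.

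Let $t_1>t_0$ be the first time at which one of the two robots is on one of its outer gates. Both robots are in the tunnel during $[t_0,t_1]$, so (P3) gives $x_i(t_1)<x_j(t_1)$.

Lane $i$ has no left door for test $k$, and lane $j$ has no right door for it. Thus, by (P2),
$$x_i(t_1)\geqslant 3i-(k-1)B-a>-(k-1)B+1,$$
$$x_j(t_1)\leqslant 3j+(k-1)B+b+a<kB+1 .$$
If the robot in lane $i$ is on an outer gate, then $x_i(t_1)\geqslant 3i+kB-a>kB+1>x_j(t_1)$. If the robot in lane $j$ is on an outer gate, then $x_j(t_1)\leqslant 3j-kB+a<-(k-1)B+1<x_i(t_1)$. Either case is a contradiction. ∎

We call a set of lanes $I$ *compatible* if, for every $k$, it is disjoint from $R_k$ or from $L_k$. The *entry point* of lane $i$ is the point of rung $0$ with $x=-\Lambda+3i$. Its *exit point* is the point of rung $K$ with $x=\Lambda-3(N+1)+3i$. Both points have $z=0$. Robots in compatible lanes can travel together as a rigid convoy.

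**Lemma 4.** *Let $I$ be compatible. Robots placed at the entry points of the lanes in $I$, in an otherwise empty tunnel, can reach the exit points in time $wb+5(E+1)\Lambda$ with clearance $a^2/3$.*

*Proof.* For test $k$ choose the right door if $I\cap L_k=\emptyset$, and choose the left door otherwise. Every lane in $I$ has the chosen door. Hence there are numbers $\xi_1,\dots,\xi_K$ such that $3i+\xi_g\in X_{i,g}$ for all $i\in I$ and $1\leqslant g\leqslant K$. Put $\xi_0:=-\Lambda$ and $\xi_{K+1}:=\Lambda-3(N+1)$.

For $g=0,\dots,K$, all the robots move simultaneously along rung $g$, from $3i+\xi_g$ to $3i+\xi_{g+1}$. If $g<K$, they then move through the door to the next rung. Their $x$-coordinates always differ by at least 3. They stay on $\Gamma\times\{0\}$, so Lemma 1(i) gives the clearance.

The $w$ rungs of the room take time $wb$. Each of the other $2E+2$ rungs takes at most $2\Lambda$, and the doors take $K\sigma<1$ in total. ∎

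## 3 Two Halls and One Tunnel

### 3.1 Realizing an Arbitrary Graph

Fix an integer $\rho\geqslant 2$. We call an instance *$\rho$-spacious* if the balls of radius $\rho$ about its $2m$ start and target positions are pairwise disjoint and contained in $\mathcal W$. Such an instance has revolving areas.

Let $G$ be a graph with vertices $1,\dots,N$ and edges $e_1,\dots,e_E$, and let $\alpha$ be the size of its largest independent set. For $e_k=\{i,j\}$ with $i<j$, define $R_k:=\{i\}$ and $L_k:=\{j\}$. The compatible sets are then exactly the independent sets of $G$. We take $b=1$ and keep $w$ as a parameter.

The workspace is the union of $\mathcal T(\Gamma)$, the *start hall*
$$[-\Lambda-5\rho,\,-\Lambda]\times[-3\rho,\,3\rho(m+1)]\times[-2\rho,\,2\rho]^{d-2},$$
and the *target hall*, which is the mirror image of the start hall in the hyperplane $x=0$. For $1\leqslant j\leqslant m$ we set
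$$s_j:=(-\Lambda-3\rho,\ 3\rho j,\ 0),\qquad t_j:=(\Lambda+3\rho,\ 3\rho j,\ 0).$$
This instance is $\rho$-spacious, its workspace contains the tunnel, and it can be constructed in time polynomial in $N$, $m$ and $w$. Let
$$Z:=5(E+1)\Lambda+6N\big(\rho(m+1)+N\big).$$
Notice that $Z$ does not depend on $w$.

**Theorem 1.** *In both the labeled and the unlabeled variant, this instance satisfies*
$$(w-1)\lceil m/\alpha\rceil\ \leqslant\ \mathrm{OPT}\ \leqslant\ (w+Z)\lceil m/\alpha\rceil .$$
*The upper bound holds for a plan of clearance $a^2/3$.*

*Proof.* Consider any plan. Every robot crosses the tunnel, so by Lemma 2 it spends a time interval of length at least $w-1$ in some room.

By (P2), a robot in room $i$ has $x\in[3i-a,\,3i+1+a]$. Hence, by (P3), a room holds at most one robot at a time. Moreover, for $i<j$, a robot in room $i$ is to the left of a robot in room $j$. Lemma 3 now shows that the occupied rooms form an independent set at all times.

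Thus no moment belongs to more than $\alpha$ of the $m$ intervals. Such a family of intervals can be partitioned into $\alpha$ subfamilies of pairwise disjoint intervals. One subfamily has at least $\lceil m/\alpha\rceil$ members, which proves the lower bound.

For the upper bound, fix a largest independent set $I$. Split the robots into $\lceil m/\alpha\rceil$ batches of size at most $\alpha$, and handle the batches one after the other. The robots of a batch are assigned distinct lanes in $I$ and move in three steps.

1. They go to their entry points one at a time, in decreasing order of lanes. Each moves right to the line $x=-\Lambda-2$, follows this line to rung $0$ of its lane, and continues along the rung.
2. They move to their exit points as in Lemma 4.
3. They go to their targets one at a time, again in decreasing order of lanes, by way of the line $x=\Lambda+2$.

In steps 1 and 3 the moving robot is at distance at least 3 from every other robot. It is always either on $\Gamma\times\{0\}$ or at the center of a ball of radius 2 contained in a hall. These steps consist of at most $2N$ moves, each of length at most $3\rho(m+1)+3N$. Hence a batch takes time at most $w+Z$. ∎

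### 3.2 Hardness of Approximation

Gap-ETH asserts that for some constants $\varepsilon,\kappa>0$ no algorithm, even a randomized one, solves the following problem in time $O(2^{\kappa \nu})$. Given a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses, distinguish the case that it is satisfiable from the case that no assignment satisfies a $1-\varepsilon$ fraction of its clauses.

We use two known results, stated here for independent sets rather than cliques.

- **Zuckerman [21].** For every $\varepsilon>0$ it is NP-hard to approximate $\alpha$ within $N^{1-\varepsilon}$.
- **Chalermsook et al. [7].** Under Gap-ETH there are constants $\kappa_0,r_0>0$ such that, for all integers $q\geqslant r\geqslant r_0$, no algorithm distinguishes $\alpha\geqslant q$ from $\alpha<r$ in time $O_{q,r}(N^{\kappa_0 r})$.

**Theorem 2.** *Fix $d\geqslant3$ and $\rho\geqslant2$. The following hold for the makespan of $m$ labeled or unlabeled unit-ball robots, already on the $\rho$-spacious instances of Section 3.1.*

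*(a) For every $\varepsilon>0$, it is NP-hard to approximate the makespan within $m^{1-\varepsilon}$.*

*(b) Under Gap-ETH, no algorithm has ratio $o(m)$ and running time $f(m)$ times a polynomial in the input length, for any function $f$.*

*The instances used have plans of makespan at most $4\,\mathrm{OPT}$ whose clearance is inverse-polynomial in the input length.*

*Proof.* Take $w:=Z$. Theorem 1 gives
$$\tfrac12 w\lceil m/\alpha\rceil\leqslant\mathrm{OPT}\leqslant 2w\lceil m/\alpha\rceil. \tag{1}$$
The upper bound holds with clearance $a^2/3=\Omega((NK)^{-2})$, and the input consists of more than $NK$ polytopes. This proves the last statement.

(a) Let $m:=N$. By (1), $wN/(2\alpha)\leqslant\mathrm{OPT}\leqslant 4wN/\alpha$. An algorithm of ratio $m^{1-\varepsilon}$ therefore determines $\alpha$ within a factor $8N^{1-\varepsilon}$. For large $N$ this is at most $N^{1-\varepsilon/2}$.

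(b) Suppose that such an algorithm exists, with ratio $R(m)=o(m)$. For fixed $m$, constructing the instance and running the algorithm takes time $O_m(N^{C})$, where $C$ does not depend on $m$. Choose an integer $r\geqslant r_0$ with $\kappa_0r\geqslant C$. Then choose $q\geqslant r$ with $R(q)<q/(4r)$, and let $m:=q$.

If $\alpha\geqslant q$, then by (1) the algorithm returns at most $2wR(q)<wq/(2r)$. If $\alpha<r$, then it returns more than $wq/(2r)$. This contradicts the result of [7]. ∎

### 3.3 Further Consequences

***Sum of Arrival Times*** Statements (a) and (b) also hold when the objective is the sum of the arrival times of the robots. Consider the $m$ intervals in the proof of Theorem 1. The $j$-th of them to end does so no earlier than $(w-1)\lceil j/\alpha\rceil$. Hence, for $w=Z$, the optimal sum is $\Theta(wm\lceil m/\alpha\rceil)$, and the proof of Theorem 2 applies with different constants.

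***Discs on a Planar Roadmap*** The plan in Theorem 1 stays in the plane $z=0$. It follows a connected plane graph that consists of $\Gamma$, two segments on the lines $x=\pm(\Lambda+2)$, and one pendant edge for each start or target position. Conversely, any motion of unit discs whose centers follow this graph is a motion of balls in $\mathcal W$. Thus (a) and (b) hold for unit discs on a plane roadmap, even when the starts and targets are leaves at distance at least 4 from all the edges other than their own.

***Congestion and Dilation*** The construction also rules out an analogue of the packet-routing theorem of [14], without any complexity assumption. Let $G$ be the complete graph on $m$ vertices, let $w:=mZ$, and route robot $j$ through lane $j$. Every path has length at most $2w$. An open unit ball meets the part of at most one path that lies in a room, so the total length of all the paths inside the ball is at most $w+mZ=2w$. Nevertheless, every plan has makespan at least $m(w-1)$.

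## 4 The Case of Constant Clearance

The grooves in Section 3 become finer as the graph grows. We now use many tunnels, each with a bounded number of lanes, so that the clearance does not depend on the size of the input.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $d\geqslant 3$, $\rho\geqslant2$ and a sufficiently small $\delta>0$. Given a solvable $\rho$-spacious instance, labeled or unlabeled, and a number $\tau$, it is NP-hard to distinguish between these cases:*

*(i) there is a plan of clearance $\delta$ and makespan at most $\tau$;*

*(ii) every plan, of any clearance, has makespan at least $\delta^{-c}\tau$.*

We reduce from Label Cover. An instance is a bipartite graph with a set of labels for each vertex and a nonempty set of allowed pairs of labels for each edge. A labeling of the vertices *satisfies* an edge if it gives it an allowed pair.

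Applying Raz's parallel repetition theorem [16] to Feige's 3SAT-5 instances [10] gives a constant $c_0>0$ such that the following holds for every fixed integer $h\geqslant1$. It is NP-hard to distinguish instances in which some labeling satisfies all the edges from instances in which every labeling satisfies at most a $2^{-c_0h}$ fraction of them. This holds with degrees at most $5^h$, at most $7^h$ labels per vertex, and at most $7^h$ allowed pairs per edge.

*Proof of Theorem 3.* **The tunnels.** We create one robot for each edge, and one *route* for each allowed pair of each edge. We number the routes arbitrarily. A route of the edge $uv$ will pass through a tunnel of $u$ and then through a tunnel of $v$, where $u$ is on the first side of the bipartite graph.

Every vertex has one tunnel, with $N=35^h$, $w=1$, and a parameter $b$ that is fixed below. The routes through the vertex are assigned distinct lanes, in increasing order. Unused lanes are deleted, which does not affect Lemmas 2–4. The *label* of a lane is the label that its route gives to the vertex.

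Encode the labels by distinct strings of $3h$ bits. For each bit position and each value in $\{0,1\}$ we create a test. Its set $R$ consists of the lanes whose label has this value in this position, and its set $L$ consists of the other lanes. Thus $E=6h$, and the lanes of any one label form a compatible set.

If lanes $i$ and $j$ have different labels, then one test has $i\in R$ and $j\in L$, and another has $j\in R$ and $i\in L$. By Lemma 3 and (P3), *rooms of different labels in the same tunnel are never occupied at the same time.*

**The workspace.** We use five consecutive slabs along the $x$-axis. The second slab contains the tunnels of the first side, and the fourth contains those of the second side. Within a slab, the tunnels are shifted in the $y$-direction by multiples of $10(N+2)$.

At both ends of each tunnel we spread the lanes out within the plane $z=0$. In the coordinates of the tunnel, rung $0$ of lane $i$ is extended to $x=-\Lambda-3-N+i$. From there the route runs parallel to the $y$-axis up to $y=10i$, and then goes left to the boundary $x=-\Lambda-N-10$ of the slab. Rung $K$ is extended to the right in the same manner. Distinct routes remain at $\ell_\infty$-distance at least $\sigma$. Near the boundaries of these slabs they are at distance at least 10.

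In the third slab we join the two parts of each route. Route number $j$ advances by 10 in the $x$-direction four times. After the first advance it rises to height $10j$ in the first coordinate of $z$. After the second it moves to its new $y$-coordinate, and after the third it descends to $z=0$. Distinct routes stay at $\ell_\infty$-distance at least 10.

The first slab uses the same device to lead all the routes of each edge into a box. This box contains the start position of the robot of the edge, with a ball of radius $\rho$ about it. The fifth slab does the same for the targets. Each box is kept at $\ell_\infty$-distance at least 10 from the other boxes and from the routes of other edges. All lengths outside the tunnels are polynomial in the size of the Label Cover instance and do not depend on $b$.

The workspace is the union of the boxes and the Minkowski sums of the routes with $Q$. The instance is solvable, since the robots can move one at a time.

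Lemma 1(ii) applies in the second and fourth slabs, and in the third slab the Minkowski sums of distinct routes are disjoint. So a robot cannot change routes in the three middle slabs. In the outer slabs it can change only to a route of the same edge. Hence, in every plan, the robot of each edge crosses both tunnels of some route of that edge.

**Satisfiable instances.** Fix a labeling that satisfies all the edges, and give each robot the corresponding route. The lanes used in any one tunnel have the same label, so they are compatible.

First bring the robots to their entry points in the second slab, one at a time, in decreasing order of routes. Apply Lemma 4 in all the tunnels of that slab simultaneously. Transfer the robots to their entry points in the fourth slab, one at a time and in the same order, and apply Lemma 4 again. Finally bring them to their targets in the same order. Since the routes are $x$-monotone and the lanes are ordered as the routes are, a transferred robot stays at distance at least 3 from all the others.

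The total duration of the transfers has a polynomial bound that does not depend on $b$. Choose $b$ to be the larger of this bound and $3N$. Then $\Lambda=O(hb)$, and the makespan is at most $\tau:=Ch^2b$ for an absolute constant $C$. The clearance is
$$\frac{a^2}{3}=\frac1{48\,d^2\,35^{2h}(12h+3)^2},$$
which is at least $2^{-11h}$ for large $h$.

**Unsatisfiable instances.** Suppose that every labeling satisfies at most a $2^{-c_0h}$ fraction of the edges, and consider a plan of makespan $T$. For a vertex $u$, let $S_u$ be the set of labels of the lanes in which its tunnel is crossed.

By Lemma 2, for each label in $S_u$ there is a time interval of length $b-1$ during which a room of that label is occupied. Intervals of different labels are disjoint, so $|S_u|\leqslant T/(b-1)$.

Every edge $uv$ has an allowed pair in $S_u\times S_v$. Choosing a label from each $S_u$ uniformly and independently therefore satisfies each edge with probability at least $((b-1)/T)^2$. It follows that $T\geqslant 2^{c_0h/2}(b-1)$.

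Finally, let $h:=\lfloor\frac1{11}\log_2\frac1\delta\rfloor$. The plan for a satisfiable instance then has clearance at least $\delta$. The ratio between the two cases is at least $2^{c_0h/2}/(2Ch^2)$, which exceeds $\delta^{-c_0/23}$ when $\delta$ is small enough. ∎

## 5 A Matching Upper Bound

The algorithm of [17] treats the computation of the initial paths as a black box. We need these paths to be short, with no assumption on clearance. The following lemma, which is proved in the appendix, provides such paths.

**Lemma 5.** *For fixed $d$ there is a polynomial-time algorithm that, given two points of $\mathcal F$ at distance at least 2, finds a path between them in $\mathcal F$ whose length is within a constant factor of the shortest, or reports that no path exists.*

**Theorem 4.** *Under the assumptions of Section 2.1, one can compute in polynomial time a plan of makespan $O(m)\cdot\mathrm{OPT}$, or report that no plan exists, in both the labeled and the unlabeled variant.*

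*Proof.* Any two start or target positions are at distance at least 2. In the labeled variant we apply Lemma 5 to every pair $s_i,t_i$. In the unlabeled variant we apply it to all pairs $s_i,t_j$, choose a perfect matching that minimizes the largest computed length bound, and renumber the targets accordingly. If this fails, then there is no plan. Otherwise we have paths of lengths $\ell_i$, with $2\leqslant\ell_i=O(\mathrm{OPT})$.

For distinct start or target positions $u,v$ we have $\|u-c_v\|\geqslant3$ and $\|u-c_u\|\leqslant1$. Hence the segment from $u$ to $c_u$ is at distance at least 2 from $c_v$. A robot on this segment lies inside $\mathcal A_u$, so it also avoids $\mathcal D_v$. We can therefore begin by moving the robots one at a time to the centers $c_{s_i}$, and end by moving them one at a time from $c_{t_i}$ to $t_i$.

It remains to move each robot $i$, in turn, from $c_{s_i}$ to $c_{t_i}$. We have a path of length at most $\ell_i+2$ between these points. The open unit balls about the occupied centers are pairwise disjoint, and their boundaries are in $\mathcal F$. As in [17], we scan the path. Whenever it enters the ball of another robot, we replace the portion up to its last exit from that ball by a shortest arc on the boundary. This increases the length by a factor of at most $\pi/2$.

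When robot $i$ is at $u$, we place the robot of each other occupied center $c$ at
$$c+\theta\,\frac{c-u}{\|c-u\|},\qquad 0\leqslant\theta\leqslant1 .$$
For $\theta=1$ this is the retraction point of [17]. The retracted robots stay in their revolving areas. They also avoid one another. Indeed, if two centers are at distances $\lambda,\mu$ from $u$ and are seen from $u$ at an angle $\varphi$, then the squared distance between their robots exceeds the squared distance between the centers by $2\theta(\lambda+\mu+\theta)(1-\cos\varphi)\geqslant0$.

We raise $\theta$ from 0 to 1 while robot $i$ waits at $c_{s_i}$. We then move robot $i$ along its path with $\theta=1$, and lower $\theta$ once it is at $c_{t_i}$. During its motion $\|c-u\|\geqslant1$, so every retracted robot is at distance at least 2 from robot $i$ and moves no faster than it does.

The total duration is $O\big(\sum_i(\ell_i+1)\big)=O(m)\cdot\mathrm{OPT}$. ∎

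## 6 Conclusions and Further Research

Revolving areas reduce the existence of a plan to single-robot questions. We have shown that from dimension three on they do nothing of the kind for its duration. Even for identical balls that only have to pass from one hall to another, finding the available concurrency is as hard as finding a large independent set.

Our linear lower bound relies on Gap-ETH. It would be interesting to derive it from $\mathrm P\ne\mathrm{NP}$ alone, perhaps by using waiting robots that can give way to one robot but not to several at once.

Theorem 3 shows that the ratio must grow polynomially in the inverse of the clearance. A natural question is whether, for $d\geqslant3$, some polynomial-time algorithm comes within a factor $\delta^{-O(1)}m^{o(1)}$ of the best plan of clearance $\delta$.

## A Proof of Lemma 5

We say that a semialgebraic set has *bounded complexity* if it is defined by a bounded number of polynomials of bounded degree. All the bounds in this appendix depend only on $d$. We use two known facts.

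- **(F1)** [5] A cylindrical algebraic decomposition partitions $\mathcal F$, in polynomial time, into polynomially many cells of bounded complexity. For sets of bounded complexity one can, in polynomial time, compute the connected components, find a point in an intersection, and join two points of a component by a path of bounded complexity inside it.
- **(F2)** [13, Section 1] There is a constant $M$ such that every set of bounded complexity is the union of $O(1)$ *pieces* with the following property: any two points $u,v$ of a piece are joined inside it by a path of length at most $M\|u-v\|$. The result is proved there uniformly for semialgebraic families. By the Arzelà–Ascoli theorem, the closure of a piece has the same property.

Let $s,t$ be the given points, and let $q$ be the number of cells. Since $\mathcal F$ is closed, it is the union of the closures of the $O(q)$ pieces of the cells.

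Any path from $s$ to $t$ can be simplified as follows. Take a closed piece that contains the current point and some later points of the path. Replace the portion up to the last point of the path in this piece by a path given by (F2), and repeat. Each piece is used at most once. The result consists of $O(q)$ parts, each contained in the closure of one cell, and it is at most $M$ times as long as the original. In particular, if $s$ and $t$ are connected, then the shortest length $\ell$ is $O(q\cdot\operatorname{diam}\mathcal W)$.

The algorithm tries the polynomially many values $\lambda=2,4,8,\dots$ up to twice this bound. For each of them it sets $\eta:=\lambda/q$. It considers the $O(q^d)$ closed cubes of side $4\eta$ centered at the points of $s+\eta\mathbb Z^d$ that are within $\ell_\infty$-distance $M\lambda+\eta$ of $s$. It then builds a graph. The nodes are the connected components of the intersections of a closed cell with a cube, and two nodes are adjacent if they intersect. Finally it finds a shortest sequence of adjacent nodes that leads from $s$ to $t$.

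A path of bounded complexity consists of $O(1)$ arcs that are monotone in every coordinate. Inside one of the cubes it therefore has length $O(\eta)$. Hence, by (F1), a sequence of $J$ nodes yields a path in $\mathcal F$ of length $O(J\eta)$. The algorithm returns the path for which $J\eta$ is smallest, and it reports that no path exists if it finds no sequence.

Suppose that a path exists, and consider the value $\lambda$ with $\ell\leqslant\lambda<2\ell$. The simplified shortest path has length at most $M\lambda$. It can thus be cut into $O(q)$ subpaths of length at most $\eta$, each contained in one closed cell. Each subpath also lies in one cube, and hence in one node. Therefore $J=O(q)$ for this value of $\lambda$, and the returned path has length $O(q\eta)=O(\ell)$. ∎
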